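\documentclass[reqno,onecolumn,letterpaper,10pt]{amsart}
\usepackage{amsmath,amssymb,fullpage,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[bookmarks=true]{hyperref}

\allowdisplaybreaks[1] \numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\cyc}{cyc}

\begin{document}

\title{A sharp threshold for stable algorithms for the random $2$-neighbour Travelling Salesman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $2$-neighbour Travelling Salesman Problem, TSP($2$), asks for a cheapest Hamiltonian cycle when a cost is paid for every two consecutive edges. We study it on the complete graph with $n$ nodes and independent costs, uniform on $[0,1]$. The optimal value is shown to tend to $1$ in probability. For each fixed $\eta>0$ we give a randomized polynomial time algorithm which, with high probability, finds a tour of cost at most $(2/e+\eta)\ln\ln n$. The algorithm is stable: if each cost is resampled with probability $(\ln n)^{12}/n$, then with high probability at most $n/(\ln n)^3$ of the consecutive pairs in its output change. Our main result is that every algorithm with this property, whatever its running time, pays at least $(2/e-\eta)\ln\ln n$ with high probability. Thus stable algorithms miss the optimum by an unbounded factor, which we determine asymptotically.
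\end{abstract}

\maketitle

\section{Introduction}

In the Travelling Salesman Problem (TSP) every edge of a graph has a cost, and a cheapest Hamiltonian cycle is required. In several applications the cost of an edge depends on the edge used just before it. A vehicle pays for the angle through which it turns~\cite{Agg}, and the log-likelihood of a permuted Markov model of order two is a sum over triples of consecutive positions~\cite{JM}. Both lead to the $2$-neighbour TSP~\cite{WPS}, also known as the adjacent quadratic TSP. Let $\mathcal F$ be the set of tours of the complete graph $K_n$, and let $q(abc)=q(cba)$ be the cost of using the edges $ab$ and $bc$ in succession. The problem is
\begin{eqnarray*}
TSP(2): &\textrm{Minimize } & q(\tau)=\sum_{i \bmod n} q(v_{i-1}v_iv_{i+1})\\
&\textrm{Subject to } & \tau=(v_0,\ldots,v_{n-1},v_0)\in\mathcal F.
\end{eqnarray*}

A basic question is which of the easy cases of the TSP survive such costs. Halin graphs do: Woods, Punnen and Stephen~\cite{WPS} solve even the $3$-neighbour problem on them in linear time. Some exponential neighbourhoods do and others do not~\cite{WP}. Here we ask the question for another classical easy case, that of independent costs uniform on $[0,1]$. For the ordinary TSP the optimal value then converges to a constant~\cite{Was}, and polynomial time algorithms come within a factor $1+o(1)$ of it~\cite{Karp,Frieze}.

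Random instances of TSP($2$) are used as benchmarks~\cite{JM,FFJ}. Their optimal value has bounded expectation by a general theorem of Frankston et al.~\cite{FKNP}, while the nearest neighbour rule pays $\sum_{u<n}1/(u+1)+O(1)\sim\ln n$ on average. The closest earlier work concerns tight Hamiltonian cycles in random $3$-uniform hypergraphs. These appear at edge probability about $e/n$~\cite{DF,NS}. Allen et al.~\cite{ABKP} found them in polynomial time at probability $n^{-1+\delta}$, and this was improved to $C(\ln n)^3/n$ in~\cite{AKPP}, which corresponds to tours of cost $O((\ln n)^3)$. We know of no earlier polynomial time algorithm of sublogarithmic cost, and of no earlier algorithmic lower bound.

In this paper we prove three statements about TSP($2$) with independent uniform costs. Each holds with high probability, for every fixed $\eta>0$.
\begin{enumerate}[(i)]
\item The optimal value lies between $1$ and $1+\eta$ (Theorem~\ref{thm:opt}).
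\item A randomized polynomial time algorithm finds a tour of cost at most $(2/e+\eta)\ln\ln n$, and this algorithm is stable (Theorems~\ref{thm:alg} and~\ref{thm:stable}).
\item Every stable algorithm returns a tour of cost at least $(2/e-\eta)\ln\ln n$ (Theorem~\ref{thm:lower}).
\end{enumerate}
Stability means that resampling a fraction $(\ln n)^{12}/n$ of the costs is unlikely to change more than a fraction $(\ln n)^{-3}$ of the output. It is a real restriction, and (iii) is not a statement about all polynomial time algorithms. Lower bounds for stable algorithms are, however, a standard form of evidence that a random problem is hard~\cite{GJW,Wein}, and by (ii) ours is exact within its class.

The constant has the following origin. When $u$ nodes are unvisited, a step chosen with enough lookahead costs about $1/(eu)$. We can stop paying at this rate once we have a supply of about $u$ optional nodes. To make one node optional we need about $\ln n$ places at which the tour can be rewired, and to lead the tour through each such place we need about $\ln n$ nodes. So we stop near $u=n/(\ln n)^2$, having paid $(2/e)\ln\ln n$. The lower bound shows that a stable algorithm can save neither logarithm.

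Several of our tools are borrowed. Absorbing paths go back to R\"odl, Ruci\'nski and Szemer\'edi~\cite{RRS}. Their combination with a reservoir and two-sided search follows~\cite{ABKP,AKPP}, and greedy search with lookahead was analysed by Aldous~\cite{Ald}. The lower bound uses the overlap gap method~\cite{GS,GJW} in the form due to Wein~\cite{Wein}, together with a positive correlation argument like that of Huang and Sellke~\cite{HS}. Two further steps give the sharp constant. One is a bound on the number of ways in which cheap tours can be recombined (Lemma~\ref{lem:count}). The other is the identity~\eqref{eq:integral}, which lets us add up obstructions proved separately at different scales.

Section~\ref{sec:not} contains the definitions. The algorithm and the proof of its stability are in Section~\ref{sec:alg}. The optimal value is found in Section~\ref{sec:opt}, and the lower bound is proved in Section~\ref{sec:lower}.

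\section{Notations and definitions}\label{sec:not}

Throughout, $n$ is large, $g=\ln\ln n$, and \emph{with high probability} means with probability tending to $1$. Implied constants may depend on fixed parameters such as $\eta$. Running times count operations on real numbers, including drawing a uniform random number and taking a logarithm.

A \emph{transition} $abc=cba$ is a pair of edges $ab,bc$ of $K_n$. Its \emph{centre} is $b$, and it \emph{spans} the nodes $a,b,c$. The costs $q(abc)$ are independent and uniform on $[0,1]$, and $q(B)$ is the total cost of a set $B$ of transitions. We identify a tour with its set of $n$ transitions.

If $\emptyset\ne S\subsetneq\tau$, then $\tau\setminus S$ splits into maximal sequences of consecutive transitions, called \emph{runs}. Given $L$, we cut each tour by some fixed rule into \emph{blocks} of $L$ consecutive transitions, one of which may be shorter. If $\tau\setminus S$ has $j$ runs, then at most $2j+1$ blocks contain between $1$ and $L-1$ of its transitions. This also holds for $S=\emptyset$ with $j=0$.

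\begin{lemma}\label{lem:complete}
Let $S$ be a set of $n-s$ transitions, where $0<s<n$. At most $s!\,(2e/s)^j$ tours $\tau\supseteq S$ have exactly $j$ runs in $\tau\setminus S$. If there is such a tour, then exactly $2j$ edges lie in exactly one transition of $S$.
\end{lemma}

\begin{proof}
The edges in exactly one transition of $S$ are those at the ends of the runs. The set $S$ reveals all but $s-j$ edges of $\tau$. If $s>j$, the revealed edges divide the nodes into $s-j$ paths, at most $j$ of which contain an edge. So there are at most $2^j(s-j)!$ tours, and this is also true when $s=j$. Finally, $s!/(s-j)!\ge (s!)^{j/s}\ge(s/e)^j$.
\end{proof}

An \emph{algorithm} $\A$ is a measurable map from the costs and an independent random seed to tours. Let $q'$ be obtained from $q$ by resampling each cost independently with probability $\varepsilon=\varepsilon(n)$. We call $\A$ \emph{$\varepsilon$-stable} if, with the same seed in both runs,
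\[
|\A(q')\setminus\A(q)|\le n/\ln^3 n\qquad\text{with high probability.}
\]
We call it \emph{stable} if this holds for $\varepsilon=\ln^{12}n/n$.

For example, let $f(q)$ be a vector indexed by the transitions, given by polynomials of degree at most $d$ in the costs, with $\E\|f\|^2=O(n)$. Suppose that with high probability $f(q)$ is at squared distance $o(n/\ln^3n)$ from the incidence vector of $\A(q)$. The orthogonal decomposition of $f$ gives $\E\|f(q)-f(q')\|^2\le2\varepsilon d\,\E\|f\|^2$. Hence $\A$ is stable whenever $d=o(n/\ln^{15}n)$.

\section{An algorithm for random TSP($2$)}\label{sec:alg}

We first split the costs into independent \emph{layers}. For each transition, $E=-\ln(1-q)\ge q$ is exponential with rate $1$. Given rates $\omega_i$ with sum $1$, choose an index $I$ with probabilities $\omega_i$. Put $\xi^I=E$, and for $i\ne I$ let $\xi^i$ be $E$ plus an independent exponential of rate $\omega_i$. The $\xi^i$ are then independent exponentials with rates $\omega_i$, and each is at least $q$. So we may charge for a transition in any layer.

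We use a constant number of auxiliary layers of rate $1/g$ and a \emph{main layer} of rate $1-O(1/g)$. The auxiliary layers are paired into \emph{oriented layers}, in which $\xi(a,b,w)$ and $\xi(w,b,a)$ are independent. An \emph{arc} is an ordered pair $(a,b)$ of nodes. Its \emph{head} is $b$, and its \emph{list} in a layer consists of the \emph{entries} $\xi(a,b,w)$. Put $\lambda=g\ln n$.

\subsection{Linking stages}
A linking stage receives a \emph{pool} of $r\ge n/\ln^6n$ nodes and at most $r/\lambda$ \emph{jobs}. A job has two arcs, called its \emph{roots}. The roots contain no pool node, and all roots of the stage have different heads. The stage uses two new oriented layers $\xi$ and $\zeta$. Let $t=\lfloor\log_2(r/g)\rfloor$.

The jobs are treated in order. For each one we grow two trees from its roots, together and level by level. Every position in a tree holds an arc. A node $w$ is \emph{eligible} at $(a,b)$ if it is in the pool, it has not been picked in this job, and the edge $bw$ has not been \emph{drawn} in this stage. Picking $w$ draws $bw$. There are two kinds of step.
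\begin{enumerate}
\item A \emph{branching step} picks the two eligible $w$ with least $\xi(a,b,w)$. The two children hold the arcs $(b,w)$.
\item A \emph{side step} picks the eligible $w$ with least $\xi(a,b,w)$. The only child holds $(w,b)$.
\end{enumerate}
In a \emph{path job} each tree has $t$ levels of branching steps. In a \emph{comb job} the two kinds of step alternate and end with a side step; the first tree has $2t$ levels and the second has $2t-1$. In either case all leaves have different heads.

Number the leaves of each tree and choose a uniform residue modulo $8$. A pair of leaves, one from each tree, is \emph{admitted} if the sum of their numbers has this residue. (This thinning is needed only for stability.) The \emph{value} of a pair $(a,b),(d,c)$ is $\zeta(a,b,c)+\zeta(d,c,b)$. We choose the admitted pair of least value. The \emph{outcome} of the job consists of the branches leading to these two leaves and the edge $bc$. We pay for its entries and remove its nodes from the pool. The outcome of a path job is thus a path joining its two roots.

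\begin{lemma}\label{lem:link}
At every step $(1-o(1))r$ nodes are eligible. Each job removes $O(\ln n)$ nodes from the pool and has expected cost $O(g\ln n/r)$.
\end{lemma}

\begin{proof}
A job removes $O(t)$ nodes, picks $O(r/g)$ nodes, and draws at most four edges at any node. There are at most $r/\lambda$ jobs, so only $O(r/g)$ nodes of the original pool are ineligible.

No arc occurs twice in the stage, so each list is independent of the past when it is read. Hence the cost of a step is conditionally dominated by a sum of two exponentials of rate $r/(3g)$. If $c$ is the cost of a given branch, then $\E\exp(rc/(6g))\le4^{2t}$. A tree has at most $2^t$ branches, so by Jensen's inequality the dearest has expected cost $O(gt/r)$. There are $\Omega(r^2/g^2)$ admitted pairs, and their entries are distinct. Their least value therefore has expectation $O(g^2/r)$.
\end{proof}

Fix a \emph{reservoir} $R$ of $\rho=\lfloor n/\lambda^2\rfloor$ nodes.

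\begin{lemma}\label{lem:absorb}
Two linking stages, of expected cost $O(1/g)$, produce a path $P$ on $o(n)$ nodes outside $R$ with the following property. For each $R'\subseteq R$ there is a path on $V(P)\cup R'$, with the same ends and end edges as $P$, all of whose transitions have been paid for. Changing $R'$ by one node changes $O(\ln n)$ transitions of this path.
\end{lemma}

\begin{proof}
Give each $v\in R$ its own partner $v'\notin R$, and let the other nodes form the pool. Run a comb job with roots $(v',v)$ and $(v,v')$ for each $v$. Its outcome is a cycle $v,x_0,x_1,\ldots,x_{2t-1}=v'$ with a pendant edge $x_iy_i$ at each $x_i$. We have paid for $x_{2t-1}vx_0$, and for both transitions between $x_iy_i$ and the cycle.

Take indices modulo $2t$. In the second stage, join $(x_i,y_i)$ to $(x_{-i},y_{-i})$ by a path job for $1\le i<t$. Together with the pendant edges and the edges $x_ix_{i+1}$ for even $i$, these paths form one path from $y_0$ to $y_t$. It meets the indices in the order $0,1,-1,-2,2,3,\ldots,t$ and avoids $v$. If we use odd $i$ instead, with $x_{-1}vx_0$ in place of $x_{-1}x_0$, we get the mirror image of this order, and the path contains $v$.

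The two paths have the same end edges and differ in $O(t)$ transitions. Further path jobs in the second stage join these $\rho$ gadgets in series. There are $O(\rho\ln n)$ jobs in all, and Lemma~\ref{lem:link} gives the bounds.
\end{proof}

\subsection{Growth stages}
Consider a $D$-ary tree of depth $H$ in which the lengths of the edges below each vertex are the first $D$ points of an independent Poisson process of rate $1$. Let $B_{D,H}$ be the least length of a branch. It is known that $\E B_{\infty,H}=H/e+O(\ln H)$~\cite{AF}. By dominated convergence we can fix $H$ and $D$ so that $\E B_{D,H}\le(1/e+\eta/3)H$.

Let $W$ denote the current set of unused nodes outside the reservoir, and from now on let $R$ denote the unused part of the reservoir. A growth stage with \emph{target} $u$ starts $N=\lfloor u/\lambda\rfloor$ paths. Each start picks two eligible nodes of $W$, using an independent random ordering for each pick, and draws the edge between them. The paths are then extended in rotation as long as $|W|\ge u+H$. A stage uses one of the following two rules to extend a path which ends in the arc $(a,b)$.

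\emph{Lookahead.} Grow a tree of depth $H$ from $(a,b)$ in the main layer, by branching steps which pick $D$ nodes instead of two, and append its cheapest branch. Here $w$ is eligible if it lies in $W$, has not been picked in this extension, is not joined to the current head by a drawn edge, and meets fewer than $\sqrt n$ drawn edges. Drawn edges are counted over all lookahead stages, and only over these.

There are $O(n)$ such edges, so all but $O(\sqrt n)$ nodes of $W$ are eligible. We read only the entries of eligible nodes. None has been read before, since the entry of $abw$ is read only from $(a,b)$ or from $(w,b)$, and $bw$ has not been drawn.

\emph{Hop.} Pick the $\lceil\sqrt{\rho/|W|}\,\rceil$ nodes $w\in R$ with least $\xi(a,b,w)$. Among these $w$ and all $x\in W$ find the least $\xi(b,w,x)$, pick this $x$, and append $w$ and $x$. All nodes of $R$ and $W$ are eligible. Each stage of hops has a new oriented layer, and no list in it is read twice.

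\begin{algorithm}[H]
\caption{RandomTSP(2)}\label{alg}
\begin{algorithmic}
\STATE Build the path $P$ of Lemma~\ref{lem:absorb}
\FOR{$i=1,\ldots,15$}
\STATE Run a growth stage with target $u_i=n/(g\lambda^{i/3})$, by lookahead if $i\le6$ and by hops otherwise
\STATE Join the new paths in series to the end of $P$, by a linking stage with pool $W$
\ENDFOR
\STATE Extend $P$ by hops, in a new layer, until $W$ is empty
\STATE Close $P$ into a cycle by one path job with pool $R$, and absorb the rest of $R$
\end{algorithmic}
\end{algorithm}

The sizes of $W$ and $R$ at each point of the algorithm do not depend on the costs.

\begin{theorem}\label{thm:alg}
For each fixed $\eta>0$, Algorithm~\ref{alg} runs in polynomial time and, with high probability, returns a tour of cost at most $(2/e+\eta)\ln\ln n$.
\end{theorem}

\begin{proof}
There are $O(n)$ trees, each of size $O(n)$, so the running time is polynomial. There are $O(u_6)=O(\rho/g)$ hops, so $|R|\ge\rho/2$ until the final absorption. A hop has expected cost $O(g/\sqrt{\rho|W|})$, and $|W|$ decreases at each hop. The hops therefore have expected total cost $O(g\sqrt{u_6/\rho})=O(\sqrt g)$. Each linking stage has expected cost $O(1)$. By Markov's inequality, hops and links cost $o(g)$ with high probability.

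Given the past, the cost of a lookahead extension is stochastically at most $(1+o(1))B_{D,H}/|W|$. Each such extension removes $H$ nodes from $W$, so
\[
\sum H/|W|\le\ln(n/u_6)=(2+o(1))g.
\]
Their total cost is thus dominated by a sum of independent variables with mean at most $(2/e+2\eta/3+o(1))g$ and variance $o(1)$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Stability}
Fix $0<\gamma<1$ and put $z=2n^{1-\gamma}$. Fix a set $Z$ of transitions with at most $z$ members in each list. We compare the algorithm with a \emph{second run} which has the same layers and random choices, but in which the entries of $Z$ are \emph{forbidden} and are never used. We follow both runs side by side until the end of the loop. Since $z$ is smaller than every pool by a power of $n$, at least half of the pool is eligible at every pick of either run.

\begin{lemma}\label{lem:linkstable}
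Suppose that at the start of a linking stage the two pools differ in at most $\Delta$ nodes, and at most $\Delta$ jobs have different roots in the two runs, where $\Delta\ge z$. Then the expected number of jobs with different outcomes is at most $\Delta n^{o(1)}$.
\end{lemma}

\begin{proof}
Call a position \emph{common} if its job has the same roots in both runs, and the runs hold the same arcs at this position and at all its ancestors. The arc at a common position occurs nowhere else in either run. Call an admitted pair \emph{good} if both leaves are common and neither entry is forbidden. If both runs choose good pairs, their outcomes agree. Otherwise we say that the job \emph{diverges}.

Let $x_i$ be the largest probability that a given position of job $i$ is not common. Put $X_i=x_1+\cdots+x_i$, and let $S_i$ be the expected number of divergent jobs among the first $i$. Let $\beta_i$ be $1$ if the roots of job $i$ differ and $0$ otherwise.

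Consider a step at a common position with head $b$, and let $A_1,A_2$ be the sets of nodes which the two runs may pick. Each pick is uniform in its set, and the picks agree if they all lie in $A_1\cap A_2$. So they disagree with probability $O(|A_1\triangle A_2|/r)$. A node of $A_1\triangle A_2$ is of one of three kinds.
\begin{enumerate}
\item Its entry is forbidden, or it is in only one pool. The expected number of these is $O(\Delta+tS_{i-1})$.
\item It was picked at a position of job $i$ which is not common. Summed over the steps of a branch, the expected number of these is $O(2^tx_i)$, because the levels grow geometrically.
\item It is joined to $b$ by an edge drawn at a position of an earlier job which is not common. This is impossible if $b$ is the head of a root. Otherwise $b$ was picked in job $i$, uniformly from at least $r/2$ nodes. The expected number of such edges is $O(2^tX_{i-1})$, so these nodes contribute $O(X_{i-1})$.
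\end{enumerate}
Summing along a branch and using $2^t=o(r)$, we get
\begin{equation}\label{eq:x}
x_i\le2\beta_i+O(t/r)\,(\Delta+tS_{i-1}+X_{i-1}).
\end{equation}

We now consider the choice of a pair. In the layer $\zeta$, reveal only the chosen pairs and their entries. A revealed entry can occur again only if it comes from a divergent job, which has at most four such entries. Each occurs in at most one later pair, since the other run draws its arc at most once. That pair is admitted with probability $1/8$. So the expected number of jobs, among the first $i$, in which an admitted pair has a revealed entry is at most $S_i/2$.

Consider any other job, and let $\varphi$ be the fraction of its admitted pairs which are not good. All that is known about the unrevealed entries is that the rejected pairs were dearer than the chosen ones. This is an increasing event, and it does not involve the lists of the common leaves. If there are $k$ good pairs, then by Harris's inequality any other given admitted pair beats all of them with probability at most $1/(k+1)$. So the job diverges with probability at most $\min\{1,2\varphi/(1-\varphi)\}\le3\varphi$. For job $i$ we have $\E\varphi=O(x_i+z/2^t)$. There are fewer than $2^t$ jobs, and hence $S_i=O(X_i+z)$.

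Now \eqref{eq:x} becomes $x_i\le2\beta_i+O(t^2/r)(\Delta+X_{i-1})$. As $i\le r/\lambda$, it follows that
\[
\Delta+X_i\le3\Delta\exp(O(t^2/\lambda))=\Delta n^{o(1)}.\qedhere
\]
\end{proof}

In a growth stage, a \emph{task} is a start or an extension. A node is \emph{tainted} if the two versions of $W$ or of $R$ differ in it at the start of the stage, or if either run has picked it in an earlier divergent task of any growth stage. A task \emph{diverges} if the previous task on its path diverged, or if either run picks a tainted node or a forbidden entry.

\begin{lemma}\label{lem:growstable}
A task which does not diverge is the same in both runs. If at most $\Delta\ge z$ nodes are tainted at the start of a growth stage, then the expected number of its divergent tasks is at most $\Delta n^{o(1)}$.
\end{lemma}

\begin{proof}
Follow a task until it diverges. The current head is untainted, so it has been treated alike in both runs, and the entries about to be read are new to both. The choices open to the two runs differ only in tainted nodes and forbidden entries. Picks which avoid these therefore agree, and each pick is uniform among the choices of its run.

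A task makes $O(1)$ picks in $W$, where $|W|\ge u$. A hop also makes $O(\sqrt{\rho/u})$ picks in $R$, where $|R|\ge\rho/2$. So each earlier divergent task of the stage adds $O(1/u)$ to the probability of picking a tainted node. Let $p_i$ be the probability that task $i$ diverges, with $p_i=0$ for $i\le0$. For some constant $C$,
\[
p_i\le p_{i-N}+\frac Cu\Big(\Delta+\sum_{j<i}p_j\Big).
\]
Put $\kappa=\sqrt{2C/(Nu)}$, so that $\kappa N\le1$. We show by induction that $p_i\le\kappa\Delta e^{\kappa i}$. The hypothesis gives $\Delta+\sum_{j<i}p_j\le\Delta e^{\kappa i}$, and so
\[
p_i\le\kappa\Delta e^{\kappa i}\,(e^{-\kappa N}+\kappa N/2)\le\kappa\Delta e^{\kappa i}.
\]
There are at most $g\lambda^{1/3}u$ tasks. Hence $\kappa i=O(g\lambda^{5/6})=o(\ln n)$, and the result follows.
\end{proof}

\begin{theorem}\label{thm:stable}
For each fixed $0<\gamma<1$, Algorithm~\ref{alg} is $\varepsilon$-stable for every $\varepsilon\le n^{-\gamma}$. In particular it is stable.
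\end{theorem}

\begin{proof}
Let $Z$ be the set of resampled transitions. With high probability it has at most $z$ members in each list; condition on such a $Z$. A divergent job or task affects $n^{o(1)}$ nodes, transitions and later roots, and the number of stages is constant. By Lemmas~\ref{lem:linkstable} and~\ref{lem:growstable}, the two runs differ at the end of the loop in at most $zn^{o(1)}$ nodes and transitions in expectation.

Let $T$ be the set of transitions of the path $P$ of the second run at this point, with all of its $R$ absorbed. The last two lines of the algorithm use $O(u_{15})$ nodes in hops and in the closing job. So Lemma~\ref{lem:absorb} gives
\[
\E|\A(q)\triangle T|\le zn^{o(1)}+O(u_{15}\ln n)=o(n/\ln^3n).
\]
The set $T$ does not depend on the costs in $Z$. Hence the same bound holds for $\A(q')$ with the same $T$, and Markov's inequality applies.
\end{proof}

\section{The optimal value}\label{sec:opt}

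The second moment calculation below is a weighted version of those in~\cite{DF,NS}.

\begin{theorem}\label{thm:opt}
For each fixed $\eta>0$, with high probability $1<\min_\tau q(\tau)\le1+\eta$.
\end{theorem}

\begin{proof}
A given tour costs at most $1$ with probability $1/n!$, and there are $(n-1)!/2$ tours. This proves the lower bound.

For the upper bound, first consider exponential costs of rate $1$. Put $a=1+\eta/3$. Fix $L$ so large that $\kappa=aL/(n\,(L!)^{1/L})$ exceeds $e/n$. Let $E_\tau$ be the event that each block of $\tau$ costs at most $aL/n$. A sum of $l\le L$ costs is at most $aL/n$ with probability $(1-O(1/n))(aL/n)^l/l!$. So $\Prb(E_\tau)=\Theta(\kappa^n)$.

If $\tau'\setminus\tau$ has $s$ transitions in $j$ runs, then $\Prb(E_{\tau'}\mid E_\tau)\le C^{j+1}\kappa^s$ for a constant $C$. For $0<s<n$, there are at most $2\binom n{2j}$ choices of $\tau\cap\tau'$. By Lemma~\ref{lem:complete}, the tours with a given $s$ contribute at most
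\[
2C\,s!\,\kappa^s\sum_{j\le s}\frac{(2eCn^2/s)^j}{(2j)!}\le s!\,\kappa^s\exp(O(n^{2/3}\ln n))
\]
to $\sum_{\tau'}\Prb(E_{\tau'}\mid E_\tau)$. Here we bound the sum by $n^{O(s)}$ if $s<n^{2/3}$ and by $\exp(O(n/\sqrt s))$ otherwise. The final bound is clear for $s=0$ and $s=n$. By log-convexity, $s!\,\kappa^s\le\max\{1,n!\,\kappa^n\}=n!\,\kappa^n$. The second moment method now shows that some $E_\tau$ holds with probability at least $\exp(-O(n^{2/3}\ln n))$.

Let $M$ be the largest size of a subset of a tour with total cost at most $1+\eta/2$. Changing one cost changes $M$ by at most $1$, and $M\ge k$ is certified by $k$ costs. Talagrand's inequality~\cite[Theorem~7.7.1]{AS} gives
\[
\Prb(M\le n-x\sqrt n)\,\Prb(M\ge n)\le e^{-x^2/4}.
\]
Taking $x=n^{0.4}$, we get $M\ge n-n^{0.9}$ with high probability.

Return to the original costs and build the path $P$ of Lemma~\ref{lem:absorb}. Apply the preceding result to the main layer on the nodes outside $P$ and $R$. With high probability these nodes are partitioned into at most $n^{0.9}$ paths of total cost at most $1+\eta/2+o(1)$. Attach a node of $R$ to each path which has no edge. Join all these paths and $P$ into a cycle by a linking stage with pool $R$, and absorb the rest of $R$. By Lemmas~\ref{lem:link} and~\ref{lem:absorb}, the added cost has expectation $o(1)$.
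\end{proof}

\section{Complexity of random TSP($2$) for stable algorithms}\label{sec:lower}

We will run a stable algorithm on slowly changing costs and select a sequence of its outputs, each with about $s$ transitions not seen in the earlier ones. There are about $s!$ ways to arrange the new part of such a tour. The main task is to show that there are only $e^{o(s)}$ ways to choose the old part, for all $s$ in
\[
I=\big[\,g^{10}n/\ln^2n,\ n/4\,\big].
\]
All estimates below are uniform in $s\in I$. Put $\ell_1=\lfloor\ln n/g^2\rfloor$ and $\ell=\lfloor\ln n/g^3\rfloor$.

\subsection{Unions of cheap tours}
Let $U$ be a union of at most $\ln^2n$ tours. At each node $v$, the transitions of $U$ with centre $v$ form a graph whose vertices are the edges of these tours at $v$. Call its components the \emph{cells} with centre $v$. Splitting every node into its cells gives a graph $G$, whose vertices are the cells and whose edges are the edges of the tours.

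The degrees in $G$ lie between $2$ and $2\ln^2n$, and $|V(G)|\le|E(G)|\le|U|$. A cell of degree $2$ contains just one transition. For a set $Y$ of cells, let $d(Y)$ be the sum of their degrees. Choose a spanning tree in each cell, and let $B(Y)$ be the set of $d(Y)-|Y|$ transitions in the trees of the cells of $Y$. We write $\cyc$ for the dimension of the cycle space of a graph.

A nonempty set of at most $\ell_1$ transitions is \emph{dense} if it spans no more nodes than it has members. We call $U$ \emph{sparse} if the following hold.
\begin{enumerate}
\item[(S1)] There is a set $Z\subseteq U$ with $|Z|\le n/\ln^6n$ such that $U\setminus Z$ contains no dense set.
\item[(S2)] Every set $Y$ of cells satisfies $\cyc(G[Y])\le3d(Y)/\ell_1+3n/\ln^4n$.
\end{enumerate}

\begin{lemma}\label{lem:sparse}
Let $Q$ contain each transition independently with probability $p\le\ln^{13}n/n$. With probability at least $1-2\exp(-n/\ln^8n)$, every union $U$ of at most $\ln^2n$ tours with $|U\setminus Q|\le gn/\ln^7n$ is sparse.
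\end{lemma}

\begin{proof}
The expected number of dense sets in $Q$ is at most $\sum_{v\le k\le\ell_1}n^vv^{3k}p^k\le n^{o(1)}$. So $Q$ contains $h=\lceil n/\ln^8n\rceil$ disjoint dense sets with probability at most $n^{o(h)}/h!\le e^{-h}$. Otherwise (S1) holds, with $Z$ consisting of $U\setminus Q$ and the transitions of $U$ in a maximal disjoint family of dense subsets of $Q$.

Next, view a set $B$ of $k$ transitions as a subgraph of the line graph of $K_n$. Suppose that it has $c$ components and cycle space of dimension $\mu$, and uses at most $2\ln^2n$ edges at any node of $K_n$. A spanning forest of $B$ can be chosen in at most $n^{2c}\,4^{2k}(2n)^{k-\mu}$ ways, by choosing its roots, its shape, and each child given its parent. The other $\mu$ transitions can be chosen in at most $2^{3k}(4\ln^2n)^\mu$ ways, by distributing them over the vertices of the forest and choosing their second ends.

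So the expected number of such $B\subseteq Q$ is at most $n^{2c-\mu}e^{O(gk)}\le n^{2c-\mu+k/\ell_1}$. Summing over $k,c,\mu$, we find that with probability at least $1-e^{-h}$ all of them satisfy
\begin{equation}\label{eq:mu}
\mu\le2c+k/\ell_1+n/\ln^6n.
\end{equation}

Now take any $Y$. Deleting the cells which contain a transition of $Z$ lowers $\cyc(G[Y])$ by at most $2n/\ln^4n$. If a remaining component has cell set $Y'$ and $a$ edges, then $B(Y')$ spans at most $|Y'|+d(Y')-2a$ nodes. If the component has a cycle, then $a\ge|Y'|$, and this number is at most $|B(Y')|$. Hence components with $d(Y')\le\ell_1$ are trees, and we delete them too.

The set $Y''$ which remains induces at most $d(Y)/\ell_1$ components. The graph $B(Y'')$ has the same number of components as $G[Y'']$, and the same excess of edges over vertices. Applying \eqref{eq:mu} to it gives (S2).
\end{proof}

The next proof uses the fingerprint idea of Kleitman and Winston~\cite{KW}.

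\begin{lemma}\label{lem:count}
Let $U$ be sparse with $|U|\le3g^2n$. Let $s\in I$ and $s\le s'\le2s$. The number of tours $\tau$ for which $\tau\setminus U$ has $s'$ transitions in $j$ runs is at most
\[
s'!\;\frac{(2e|U|^2/s')^j}{(2j)!}\;e^{o(s)}.
\]
\end{lemma}

\begin{proof}
Write $S=\tau\cap U$. Fix the $2j$ edges which lie in exactly one transition of $S$; there are at most $|U|^{2j}/(2j)!$ choices. By Lemma~\ref{lem:complete}, it suffices to show that there are then $e^{o(s)}$ possible sets $S$. We will split the family of these sets by a binary decision tree. Let $\cS$ be any nonempty subfamily.

Say that an edge is \emph{used} at its end $v$ if it lies in a transition of $S$ with centre $v$. By the choice just made, its use at one end determines its use at the other. Call the edge \emph{free} if its use varies over $\cS$. The free edges form a subgraph $F$ of $G$. Call the vertices of $F$ the \emph{free cells}, and let $f$ be their number.

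At each cell either none or two of the edges are used, and these determine its transition. So $F$ has minimum degree at least $2$, and any two members of $\cS$ differ on a nonempty subgraph of $F$ with even degrees. Hence
\begin{equation}\label{eq:leaf}
|\cS|\le2^{\cyc(F)}.
\end{equation}

Let $J$ be the sum of those degrees in $G$ which exceed $2$. By (S2), $J\le6\cyc(G)=O(g^4n/\ln n)$. Put $f_0=g^5n/\ln n$. Since $d(V(F))\le2f+J$, a second use of (S2) gives
\begin{equation}\label{eq:cyc}
\cyc(F)=O(\max\{f,f_0\}/\ell_1).
\end{equation}
If $f\le f_0$, then $\cyc(F)=O(g^7n/\ln^2n)=o(s)$, and we make $\cS$ a leaf of the decision tree.

Suppose that $f>f_0$. Then $J=o(f)$, and $\cyc(F)=o(f/\ell)$ by \eqref{eq:cyc}. At most $2\cyc(F)$ cells have degree more than $2$ in $F$, and deleting them leaves at most $4\cyc(F)$ paths and cycles. So all but $o(f)$ free cells lie in disjoint \emph{pieces}, each a path of $\ell$ cells which have degree $2$ in $F$.

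Discard the pieces which contain a transition of $Z$, and the pieces $Y$ with $d(Y)>3\ell$. This loses at most $|Z|\ell+J=o(f)$ cells. Call a cell \emph{plain} if it lies in a remaining piece and has degree $2$ in $G$. All but $o(f)$ free cells are plain. By parity, each piece has exactly two \emph{states} over $\cS$, and the transition of each of its plain cells is present in exactly one of them.

If $Y$ is the union of one or two pieces, then
\begin{equation}\label{eq:centres}
\text{the cells of $Y$ have at least $|Y|-3$ different centres.}
\end{equation}
Indeed, apart from these centres, $B(Y)$ spans at most $d(Y)-2(|Y|-2)$ nodes. With fewer centres it would be a dense subset of $U\setminus Z$.

A plain cell is of \emph{type 1} if no other free cell has its centre. It is of \emph{type 2} if another plain cell has its centre. A plain cell of neither type is the only plain cell at the centre of some free cell which is not plain, so there are $o(f)$ of these. Hence one type has at least $f/3$ cells. There are at most $f/\ell$ pieces, so in some state $\sigma$ of some piece at least $\ell/6$ cells of this type have their transitions present. These cells have different centres. We split $\cS$ according to whether $\sigma$ holds, and \emph{mark} one of the two branches.
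\begin{enumerate}
\item For type 1, mark the branch on which $\sigma$ fails. The other cells at these centres are not free, and they are empty when $\sigma$ holds, so they are always empty. On the marked branch, at least $\ell/6$ further nodes are therefore known not to be centres of transitions of $S$.
\item For type 2, mark the branch on which $\sigma$ holds. Each of our cells then forces another plain cell with the same centre to be empty, and this fixes the state of that cell's piece. By \eqref{eq:centres}, at least $\ell/18$ different pieces are fixed. So $f$ falls by at least $\ell^2/18$.
\end{enumerate}

Since $f$ falls on both branches, the tree has depth at most $|U|$. Only $s'\le2s$ nodes are not centres of transitions of $S$. So a path from the root has at most $h=18|U|/\ell^2+12s/\ell$ marked branches. The number of leaves is thus at most
\[
\sum_{i\le h}\binom{|U|}i\le(e\ell^2)^h=\exp\big(O(g^9n/\ln^2n)+o(s)\big)=e^{o(s)}.
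\]
By \eqref{eq:leaf}, each leaf contains at most $e^{o(s)}$ sets.
\end{proof}

\subsection{The lower bound}
Use blocks of length $L=\lceil g^2\rceil$, and write $\ln^+x=\max\{\ln x,0\}$. For $s>0$ define
\[
\Phi_s(\tau,q)=\sum_{\text{blocks $B$ of $\tau$}}L\,\ln^+\frac{es\,q(B)}L.
\]
Since $\int_0^\infty\ln^+(c/\theta)\,d\theta=c$, the substitution $\theta=1/(es)$ gives
\begin{equation}\label{eq:integral}
q(\tau)=\frac1e\int_0^\infty\frac{\Phi_s(\tau,q)}{s}\,\frac{ds}s.
\end{equation}
We will show that, for a stable algorithm, $\Phi_s/s$ is unlikely to be much below $1$ at any given $s\in I$.

\begin{lemma}\label{lem:moment}
Let $s\in I$. Let $\widetilde\Phi_s$ be obtained from $\Phi_s(\tau,q)$ by counting the costs of only $s'$ given transitions of $\tau$, which form $j$ runs ($j=0$ if $s'=n$). Then
\[
\E\exp(-\widetilde\Phi_s)\le s^{-s'}e^{o(s')}\Lambda^{2j+1},\qquad\text{where }\Lambda=2Le^L\ln n=n^{o(1)}.
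\]
\end{lemma}

\begin{proof}
Put $\theta=1/(es)\ge1/n$. Suppose that $l\ge1$ costs are counted in a block. Their sum $x$ is at most $L$ and has density at most $x^{l-1}/(l-1)!$. The block contributes the factor
\[
\E\min\{1,(L\theta/x)^L\}\le\E\min\{1,(L\theta/x)^l\}\le\frac{(L\theta)^l}{l!}\Big(1+l\ln\frac1\theta\Big)\le\theta^le^L\cdot2L\ln n.
\]
The right side equals $s^{-l}\cdot2L\ln n$ if $l=L$, and it is always at most $s^{-l}\Lambda$. At most $2j+1$ blocks have $1\le l<L$, and $(2L\ln n)^{s'/L}=e^{o(s')}$.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $\A$ be $\varepsilon$-stable for some $\varepsilon\ge\ln^{12}n/n$, and fix $0<\eta<1$. Then, uniformly in $s\in I$,
\[
\Prb\big(\,q(\A(q))\le g\ \text{ and }\ \Phi_s(\A(q),q)\le(1-\eta)s\,\big)\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Call the event a \emph{success}. Suppose that for infinitely many $n$, and some $s=s(n)\in I$, it has probability at least a constant $\alpha>0$. Put
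\[
m=\lceil g^2n/s\rceil\le\ln^2n,\qquad K_0=2\lceil\varepsilon^{-1}\ln n\rceil,\qquad K=mK_0=O(n/\ln^9n).
\]
Let $q^0=q,q^1,\ldots,q^K$ be obtained by resampling repeatedly with probability $\varepsilon$. Run $\A$ on all of them with one seed. Let $\mathcal E$ be the event that all runs succeed and that each output has at most $n/\ln^3n$ transitions outside the previous output.

\emph{A lower bound on $\Prb(\mathcal E)$.} Two consecutive runs are independent and identically distributed given the seed, the resampled set and the costs outside it. So both succeed with probability at least $\alpha^2$. By stability, they succeed and have close outputs with probability at least $\alpha^2/2$.

For a fixed seed, let $\mathcal K$ be the resampling kernel multiplied by the indicator of this symmetric event. It is self-adjoint and $K$ is even, so $\langle1,\mathcal K^K1\rangle\ge\langle1,\mathcal K1\rangle^K$ by the spectral theorem and Jensen's inequality. Averaging over the seed and using Jensen's inequality again, we get
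\begin{equation}\label{eq:E}
\Prb(\mathcal E)\ge(\alpha^2/2)^K\ge\exp(-O(n/\ln^9n)).
\end{equation}

\emph{Two exceptional events.} Let $Q$ be the set of transitions whose cost is at most $\ln^9n/n$ at some time. Transitions belong to $Q$ independently, with probability at most $(1+K\varepsilon)\ln^9n/n\le\ln^{13}n/n$. A successful output has at most $gn/\ln^9n$ transitions outside $Q$. By Lemma~\ref{lem:sparse}, every union of at most $m$ successful outputs is sparse, except with probability $2\exp(-n/\ln^8n)$.

Next fix at most $m$ times, the last of which is $t\le K-K_0$, and let $U$ be the union of the outputs at these times. Condition on the seed and on $q^0,\ldots,q^t$. At time $t+K_0$, each transition of $U$ independently costs at most $2g/n$ with probability at most $3g/n$. So fewer than $n/4$ of them do, except with probability $e^{-n}$. A successful output has at least $n/2$ transitions of cost at most $2g/n$, and so at time $t+K_0$ it has more than $n/4\ge s$ transitions outside $U$. There are $e^{o(n)}$ choices of times, so this holds for all of them except with probability $e^{-n/2}$.

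\emph{Selecting the tours.} Suppose that $\mathcal E$ holds and neither exception occurs. Let $t_1=0$. Given $t_1,\ldots,t_i$ with outputs $\tau_1,\ldots,\tau_i$, put $U_i=\tau_1\cup\cdots\cup\tau_i$. Let $t_{i+1}$ be the first time after $t_i$ at which the output has at least $s$ transitions outside $U_i$. Then $t_{i+1}\le t_i+K_0$. We obtain $m$ tours such that
\begin{enumerate}[(a)]
\item $s\le s_i\le s+n/\ln^3n$ for $i\ge2$, where $s_i=|\tau_i\setminus U_{i-1}|$;
\item each $U_i$ is sparse and has at most $3g^2n$ transitions;
\item $\Phi_s(\tau_i,q^{t_i})\le(1-\eta)s$ for each $i$.
\end{enumerate}

\emph{Such tours are unlikely to exist.} Conditions (a) and (b) do not involve the costs. Fix the times, and fix tours satisfying (a) and (b). Condition (c) remains true if we count only the costs of the new transitions $\tau_i\setminus U_{i-1}$, where $U_0=\emptyset$. These sets are disjoint, so the resulting events are independent. Each has probability at most $e^{(1-\eta)s}\,\E\exp(-\widetilde\Phi_s)$, which is bounded by Lemma~\ref{lem:moment}.

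We sum the product of these bounds over $\tau_m,\tau_{m-1},\ldots,\tau_1$ in turn. By Lemma~\ref{lem:count}, the sum over $\tau_i$ for $i\ge2$ contributes a factor of at most
\[
e^{(1-\eta)s+o(s)}\sum_{s_i}\frac{s_i!}{s^{s_i}}\sum_j\frac{(2e\Lambda^2|U_{i-1}|^2/s)^j}{(2j)!}.
\]
The sum over $j$ is at most $\exp(n^{1/2+o(1)})=e^{o(s)}$. By (a), $s_i=(1+o(1))s$, and so $s_i!/s^{s_i}=e^{-s+o(s)}$. The factor is therefore at most $e^{-\eta s/2}$.

The sum over $\tau_1$ contributes at most $n!\,s^{-n}e^{s+o(n)}\le e^{3gn}$. Including the choice of times, tours satisfying (a)--(c) exist with probability at most
\[
\exp\big(o(n)+3gn-\eta(m-1)s/2\big)\le e^{-n},
\]
because $ms\ge g^2n$. Hence $\Prb(\mathcal E)\le3\exp(-n/\ln^8n)$, contradicting \eqref{eq:E}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\A$ be any algorithm which is $\varepsilon$-stable for some $\varepsilon\ge\ln^{12}n/n$. For each fixed $\eta>0$, with high probability
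\[
q(\A(q))\ge(2/e-\eta)\ln\ln n.
\]
\end{theorem}

\begin{proof}
We may assume that $\eta<1$. The interval $I$ has mass $(2-o(1))g$ under the measure $ds/s$. By Lemma~\ref{lem:scale} and Fubini's theorem, the set of $s\in I$ at which the event of that lemma holds has expected mass $o(g)$. So it has mass $o(g)$ with high probability.

In that case there are two possibilities. Either $q(\A(q))>g$, which suffices since $2/e<1$, or $\Phi_s(\A(q),q)>(1-\eta)s$ on a set of mass $(2-o(1))g$. In the second case \eqref{eq:integral} gives $q(\A(q))\ge(1-\eta)(2/e-o(1))g\ge(2/e-\eta)g$.
\end{proof}

\section{Conclusions}

For TSP($2$) on $K_n$ with independent uniform costs, the optimal value tends to $1$. The least cost which stable algorithms can achieve is asymptotic to $(2/e)\ln\ln n$, and it can be approached within any fixed factor greater than $1$ in polynomial time. This is evidence that random instances, unlike Halin graphs, stop being an easy case once consecutive edges interact.

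We do not know whether an unstable polynomial time algorithm can do better. It would also be interesting to find the corresponding thresholds for the $k$-neighbour TSP with $k\ge3$, and for the bottleneck version, which is close to the search for tight Hamiltonian cycles in random hypergraphs.

\end{document}
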